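# Universal Loss Functions for Set Estimation

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* Credible sets, Highest posterior density, Invariant loss, Berger's paradox, Elicitability.

*AMS 2020 Subject Classification:* Primary 62C05; Secondary 62C10, 62F25.

## Summary

We determine the loss functions for set estimation that do not depend on the origin, orientation or unit of measurement, and whose Bayes sets exist and are highest posterior density regions. No functional form is assumed. Under a mild regularity condition, these losses are exactly

$$\frac{\kappa-\mathbb I(\theta\in C)}{\operatorname{vol}(C)^\gamma},$$

up to an affine transformation, for an explicit range of $(\kappa,\gamma)$. This holds for convex sets in every dimension, and for arbitrary sets in dimension two or more. These losses are free of Berger's paradox. Their Bayes sets also obey sharp distribution-free coverage bounds, which can be placed arbitrarily close to any nominal level.

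## 1. Introduction

A set estimator should be small and should contain the parameter, and a loss function has to fix a rate of exchange between these demands. The traditional choice is

$$L(\theta,C)=a\operatorname{vol}(C)+\mathbb I(\theta\notin C).\tag{1.1}$$

Its Bayes sets are highest posterior density (HPD) regions, but the constant $a$ carries a unit of measurement. For a normal mean with unknown variance, the Bayes interval eventually shrinks and disappears as the sample variance grows. This is the Bayesian form of Berger's paradox (Casella, Hwang and Robert, 1993).

Casella, Hwang and Robert (1992) therefore studied the losses

$$L(\theta,C)=S[\operatorname{vol}(C)]+\mathbb I(\theta\notin C),\tag{1.2}$$

with $S$ increasing from 0 to 1. They found that the Bayes sets can still be trivial or have very small probability, depending on how $S$ compares with the posterior. They asked for a "universal" loss, and whether the smallest coverage of a Bayes set must depend on the distribution. They gave a loss with nontrivial Bayes sets on bounded parameter spaces, and did not expect any loss to suit all problems.

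The known alternatives each give something up. Kabaila (2013) removes the paradox by letting the loss depend on the unknown standard deviation. The score of Winkler (1972) is free of units, but produces equal-tailed intervals instead of HPD regions. Schlag and van der Weele (2015) obtain HPD intervals with a lower bound on coverage, for unimodal distributions on a bounded range. Moreover, over rich classes of distributions, no loss has the shortest intervals of a prescribed probability as its Bayes sets (Brehmer and Gneiting, 2021; Fissler *et al.*, 2021).

We show that universal losses exist on $\mathbb R^p$, and we find all of them. They are the *power losses*

$$L_{\kappa,\gamma}(\theta,C)=\frac{\kappa-\mathbb I(\theta\in C)}{\operatorname{vol}(C)^\gamma},\tag{1.3}$$

where

$$0<\kappa<1,\ \ \gamma>0,\qquad\text{or}\qquad \kappa=0,\ \ 0<\gamma<1.\tag{1.4}$$

For instance, under $L_{.95,\,96}$ every posterior density in every dimension has a Bayes set, and each Bayes set is an HPD region with probability between .95 and .96.

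Multiplying the coverage indicator by a decreasing function of size is an existing idea. It is used by Schlag and van der Weele (2015) and in set-valued classification (see Mortier *et al.*, 2021), and the losses with $\kappa=0$ are of that type. The universal coverage bounds come from the term $\kappa$. The closest characterization is that of Brehmer and Gneiting (2021), who use invariance to single out Winkler's score among sums of quantile scores. Here neither the form of the loss nor the choice among HPD regions is specified in advance, and for $p\ge2$ the action space is infinite dimensional.

Section 2 defines universality and derives the Bayes sets of (1.3). Section 3 finds the range of their coverage and treats normal and Student posteriors. Section 4 contains the main result, that no other loss is universal. Two technical proofs are given in the Appendix.

## 2. Decision Theory

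Following Joshi (1969), we identify sets that differ by a Lebesgue null set. Let $\mathfrak B$ be the class of Borel subsets of $\mathbb R^p$ with $0<\operatorname{vol}(C)<\infty$, with the metric $\operatorname{vol}(C\,\Delta\,D)$. Let $\mathfrak K\subset\mathfrak B$ be the class of convex bodies. The action space $\mathfrak A$ is either $\mathfrak B$ or $\mathfrak K$. We write $B_r$ for the ball of radius $r$ centered at 0, and

$$L(C\mid h)=\int L(\theta,C)\,h(\theta)\,d\theta .$$

The model and the prior enter only through the posterior density $f=\pi(\cdot\mid x)$. A *Bayes set* for $f$ minimizes $L(\cdot\mid f)$ over $\mathfrak A$. A set $C$ is an *HPD region* if $\{f>k\}\subset C\subset\{f\ge k\}$ for some $k>0$.

### 2.1. Universal Losses

We will require good behavior only at very regular posteriors, which makes the characterization stronger. Let $\mathcal S$ be the Schwartz space of smooth, rapidly decreasing functions.

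When $\mathfrak A=\mathfrak B$, a *test density* is a positive $f\in\mathcal S$ with only one critical point. When $\mathfrak A=\mathfrak K$, it is a positive $f\in\mathcal S$ such that, for all $\theta$ and all unit vectors $e$,

$$e\cdot\nabla f(\theta)=0\quad\Longrightarrow\quad e'\,\nabla^2f(\theta)\,e<0.\tag{2.1}$$

Under (2.1), $f$ has a single critical point along each line. It therefore has only one critical point in $\mathbb R^p$, and its upper level sets are convex. In both cases, the HPD regions in $\mathfrak A$ are the sets

$$C_f(k)=\{f\ge k\},\qquad 0<k<\max f.$$

Test densities need not integrate to one, since normalization does not affect Bayes sets.

**Definition 2.1.** A loss $L:\mathbb R^p\times\mathfrak A\to\mathbb R$ is *universal* if the following two conditions hold.

**(U1)** Every test density has a Bayes set, and all its Bayes sets are HPD regions.

**(U2)** For every similarity $g\theta=z+\lambda O\theta$, with $\lambda>0$ and $O$ orthogonal, there are constants $a_g>0$ and $b_g$ such that
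$$L(g\theta,gC)=a_gL(\theta,C)+b_g$$
for all $C$ and almost all $\theta$.

A utility is defined only up to a positive affine transformation. Thus (U2) says that preferences do not depend on the origin, orientation or unit. We also use a regularity condition.

**(R)** Each $L(\cdot,C)$ is integrable against $(1+|\theta|)^{-N}$ for some $N$. For each $h\in\mathcal S$, the map $C\mapsto L(C\mid h)$ is continuous, and $k\mapsto L(C_f(k)\mid h)$ is locally Lipschitz for each test density $f$.

This condition holds for (1.1), for (1.2) with $S$ locally Lipschitz, for (1.3), and for Winkler's score. It allows the loss to depend on the shape of $C$ and on the position of $\theta$ relative to $C$. By the Banach–Steinhaus theorem, (R) implies that $L(C\mid h)$ is jointly continuous on $\mathfrak A\times\mathcal S$.

### 2.2. Bayes Estimators for the Power Losses

For every invertible affine map $g$, with absolute Jacobian $J_g$,

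$$L_{\kappa,\gamma}(g\theta,gC)=J_g^{-\gamma}L_{\kappa,\gamma}(\theta,C).\tag{2.2}$$

Hence (U2) holds, and the Bayes sets are affine equivariant. Condition (U1) holds in a much stronger form.

**Theorem 2.2.** *Let $(\kappa,\gamma)$ satisfy (1.4). Let $f$ be any probability density, assumed bounded if $\kappa=0$. Then $f$ has a Bayes set in $\mathfrak B$ against $L_{\kappa,\gamma}$. If a Bayes set has volume $v$ and posterior probability $c$, then $c>\kappa$, and the set is an HPD region with cutoff*

$$k=\gamma(c-\kappa)/v.\tag{2.3}$$

**Proof.** Let $P(v)$ be the largest probability of a set of volume $v$. It is the integral over $(0,v)$ of the decreasing rearrangement of $f$. So $P$ is continuous and concave, and increases from 0 to 1. Put

$$G(v)=v^{-\gamma}\,[P(v)-\kappa].$$

This function is positive for large $v$ and tends to 0 at infinity. By (1.4), $\limsup_{v\to0}G(v)\le0$. It therefore attains a positive maximum. The Bayes sets are the sets whose volume $v$ maximizes $G$ and whose probability is $c=P(v)$. In particular, $c>\kappa$.

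At such a $v$ we have $P(w)\le\kappa+(c-\kappa)(w/v)^\gamma$ for all $w$, with equality at $w=v$. Hence $P'(v+)\le k\le P'(v-)$. By concavity, $v$ maximizes $P(w)-kw$. The Bayes set thus maximizes $\int_C(f-k)$, which forces $\{f>k\}\subset C\subset\{f\ge k\}$. □

The minimal posterior loss is negative. Adding $\emptyset$ and $\mathbb R^p$ to the action space, with any nonnegative losses, therefore changes nothing. Restricted parameter spaces are covered by extending $f$ by zero, since $k>0$.

## 3. Ranges of Bayes Sets

We first let the posterior be arbitrary, and then specialize to the usual models. In this section $\mathfrak A=\mathfrak B$.

### 3.1. Bounds on Posterior Coverage

Define $\bar\kappa=\min\{1,\ \kappa\gamma/(\gamma-1)\}$ if $\gamma>1$, and $\bar\kappa=1$ if $\gamma\le1$.

**Theorem 3.1.** *Let $0<\kappa<1$ and $\gamma>0$. As the posterior density varies, the probabilities of the Bayes sets against $L_{\kappa,\gamma}$ fill exactly the interval $(\kappa,\bar\kappa]$, in every dimension.*

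**Proof.** Since $f\ge k$ on a Bayes set, (2.3) gives $c\ge kv=\gamma(c-\kappa)$. Thus $\kappa<c\le\bar\kappa$.

Conversely, let $\kappa<c\le\bar\kappa$, so that $c\ge\gamma(c-\kappa)$. Define

$$P(w)=\min\{\,cw,\ \ c+\gamma(c-\kappa)(w-1),\ \ \kappa+(c-\kappa)w^\gamma,\ \ 1\,\}.$$

If $\gamma\le1$, all four terms are concave. If $\gamma>1$, the third term lies above the second and can be dropped. So $P$ is concave, increases from 0 to 1, and satisfies $P(1)=c$. It is the function associated with the density $f(\theta)=P'(\operatorname{vol}B_{|\theta|})$. Since $G(w)\le c-\kappa=G(1)$, the centered ball of volume one is Bayes, and it has probability $c$. □

Given any levels $0<c_1<c_2<1$, the choice

$$\kappa=c_1,\qquad\gamma=\frac{c_2}{c_2-c_1}\tag{3.1}$$

produces the range $(c_1,c_2]$. So the impossibility results for shortest intervals disappear once any tolerance is allowed on the level, even a tolerance that must hold uniformly over all densities and dimensions.

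### 3.2. The Normal and Student Cases

For a normal or Student density, let $k_\alpha$ and $v_\alpha$ be the cutoff and volume of the HPD ellipsoid of probability $1-\alpha$. The product $k_\alpha v_\alpha$ does not depend on the center or the scale matrix.

**Theorem 3.2.** *Let $(\kappa,\gamma)$ satisfy (1.4), and let the posterior be $p$-variate normal or Student. The Bayes set is unique. It is the HPD ellipsoid whose level solves*

$$\kappa=1-\alpha-k_\alpha v_\alpha/\gamma .\tag{3.2}$$

*For each $\gamma\ge1$, every level $1-\alpha\in(0,1)$ is obtained with some $\kappa\in(0,1)$.*

**Proof.** By (2.2), we may take $f(\theta)=\varphi(|\theta|)$. On $\{P>\kappa\}$, the equation $G'(v)=0$ reads

$$\frac{vP'(v)}{P(v)}\cdot\frac{P(v)}{P(v)-\kappa}=\gamma,$$

which is (3.2). The second factor is nonincreasing. For $v=\operatorname{vol}B_r$, the reciprocal of the first factor is the average of $\varphi(r|x|)/\varphi(r)$ over $|x|<1$. This ratio is strictly increasing in $r$ for both families, so there is only one root. The last assertion follows from $0<k_\alpha v_\alpha<1-\alpha$. □

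**Example 3.1.** Let $X_1,\dots,X_n$ be independent $N(\mu,\sigma^2)$, with prior $d\mu\,d\sigma/\sigma$. Let $t$ be the upper $\alpha/2$ point of the Student density $f_{n-1}$. Take $\gamma\ge1$ and $\kappa=1-\alpha-2tf_{n-1}(t)/\gamma$. The Bayes set for $\mu$ is then $\bar x\pm ts/\sqrt n$ for every $s>0$. The loss does not involve $\sigma$, and Berger's paradox does not occur.

**Table 3.1.** For $p=1$, power losses that give the 95% interval at a normal posterior, with their coverage bounds over all posteriors.

| $\gamma$ | 1 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|
| $\kappa$ | .721 | .904 | .927 | .939 | .945 | .948 |
| $\bar\kappa$ | 1 | 1 | 1 | .988 | .965 | .957 |

## 4. Characterization of Universal Losses

**Theorem 4.1.** *Let $\mathfrak A=\mathfrak K$ with $p\ge1$, or $\mathfrak A=\mathfrak B$ with $p\ge2$. A loss satisfying* (R) *is universal if and only if there are $a>0$, $b\in\mathbb R$ and $(\kappa,\gamma)$ satisfying (1.4) such that*

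$$L(\theta,C)=a\,\frac{\kappa-\mathbb I(\theta\in C)}{\operatorname{vol}(C)^\gamma}+b$$

*for every $C\in\mathfrak A$ and almost every $\theta$.*

Sufficiency follows from (2.2) and Theorem 2.2. When $\mathfrak A=\mathfrak K$, the Bayes sets in $\mathfrak B$ of a test density are already convex, so they are also its Bayes sets in $\mathfrak K$.

For necessity, assume from now on that $L$ satisfies (R), (U1) and (U2). The idea is that HPD regions form a one-parameter family, so a Bayes set can typically meet only one independent first-order condition. This forces the loss to take one value on the set and one off it. Scaling determines these values for balls, and a deformation that preserves volumes carries them to all other sets.

### 4.1. First-Order Conditions

**Lemma 4.2.** *After a constant is added to $L$, there are real numbers $\gamma$ and $d$, with $\gamma d=0$, such that every similarity satisfies*

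$$L(g\theta,gC)=J_g^{-\gamma}L(\theta,C)+d\log J_g .\tag{4.1}$$

**Proof.** Let $f$ be a normalized test density, and $gf$ its image under $g$. By (U1), there are sets with $L(C_1\mid f)\ne L(C_2\mid f)$. The equations
$$L(gC_i\mid gf)=a_gL(C_i\mid f)+b_g,\qquad i=1,2,$$
show that $a_g$ and $b_g$ are unique and continuous in $g$. Uniqueness gives $a_{gg'}=a_ga_{g'}$ and $b_{gg'}=a_gb_{g'}+b_g$.

A reflection has order two, so it has $a_g=1$ and $b_g=0$. The same then holds for all isometries, which are products of reflections. For dilations, continuity gives $a_g=J_g^{-\gamma}$. If $\gamma=0$, then $b_g$ is additive, so $b_g=d\log J_g$. If $\gamma\ne0$, the fact that dilations commute gives $b_g=b(1-a_g)$ for a constant $b$, which we subtract from $L$. □

Let $X$ be the generator of a one-parameter group $g_t$ of translations, rotations or dilations, and put

$$E_X(C\mid h)=\frac{d}{dt}L(g_tC\mid h)\Big|_{t=0}.$$

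Changing variables and using (4.1), we find

$$E_X(C\mid h)=\begin{cases}L(C\mid Xh), & X=\partial_i\ \text{ or }\ \theta_i\partial_j-\theta_j\partial_i,\\[2pt] L\big(C\mid Xh+p(1-\gamma)h\big)+pd\int h, & X=\theta\cdot\nabla .\end{cases}\tag{4.2}$$

Each $E_X(C\mid\cdot)$ is a Schwartz distribution. If $C$ is Bayes for a test density $f$, then $E_X(C\mid f)=0$ for all these $X$.

Recovering a loss from first-order conditions is in the spirit of Osband's principle (see Fissler and Ziegel, 2016). That principle starts from a known Bayes rule. Ours is unknown, and we use the following lemma instead. It is proved in the Appendix by a version of the parametric transversality argument of differential topology.

**Lemma 4.3.** *Let $f$ be a test density, and let $\Omega$ be an open set, not containing the mode of $f$ if $\mathfrak A=\mathfrak B$. Let $\eta$ be positive and continuous on $\Omega$. Every neighborhood of $f$ in $\mathcal S$ contains a test density $\tilde f$ such that*

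*i) $\tilde f=f$ off $\Omega$, and $|\tilde f-f|<\eta$ on $\Omega$;*

*ii) for every Bayes set $C$ of $\tilde f$, the distributions (4.2), restricted to $\Omega\setminus\partial C$, span a space of dimension at most one.*

**Lemma 4.4.** *Let $p\ge2$. If the distributions (4.2), restricted to an open set $V$, span a space of dimension at most one, then $\nabla L(\cdot,C)=0$ on $V$ in the sense of distributions.*

**Proof.** Write $y=L(\cdot,C)$. For translations and rotations, $E_X=-Xy$. If $\nabla y\ne0$ on $V$, the linear map $e\mapsto e\cdot\nabla y$ has rank one. We can then choose orthonormal coordinates with $T=\partial_1y\ne0$ and $\partial_2y=0$ on $V$. The hypothesis gives

$$\theta_2T=(\theta_2\partial_1-\theta_1\partial_2)y=cT$$

for a constant $c$. Applying $\partial_2$ and using $\partial_2T=0$ yields $T=0$, a contradiction. □

Let $\mathfrak T$ be the class of sets $C\in\mathfrak A$ for which there are constants $\ell_0(C)$ and $\ell_1(C)$ with

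$$L(\theta,C)=\ell_0(C)-\ell_1(C)\,\mathbb I(\theta\in C)\quad\text{for almost every }\theta.$$

By (4.1), this class is invariant under similarities.

**Lemma 4.5.**

*a. The class $\mathfrak T$ is closed in $\mathfrak A$, and $\ell_0,\ell_1$ are continuous on it.*

*b. Let $p\ge2$ and $C=C_f(k)$, where $f$ is a test density with mode 0. If $\nabla L(\cdot,C)=0$ off $\partial C\cup\{0\}$, then $C\in\mathfrak T$.*

**Proof.** a. Let $C_n\in\mathfrak T$ converge to $C$. Choose $h_1,h_2\in\mathcal S$ so that the vectors $(\int h_i,\int_Ch_i)$ are linearly independent. Solving the two equations
$$L(C_n\mid h_i)=\ell_0(C_n)\int h_i-\ell_1(C_n)\int_{C_n}h_i$$
shows that $\ell_0(C_n)$ and $\ell_1(C_n)$ converge. We can then pass to the limit in the same equation for an arbitrary $h\in\mathcal S$.

b. Each component of $\{f>k\}$ contains a critical point, and so does each bounded component of $\{f<k\}$. Since $p\ge2$, the set $\{f<k\}$ has only one unbounded component. Therefore $\{f>k\}\setminus\{0\}$ and $\{f<k\}$ are connected, and $L(\cdot,C)$ is constant almost everywhere on each. □

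### 4.2. The Loss of a Ball

**Lemma 4.6.** *Every ball belongs to $\mathfrak T$.*

**Proof.** Let $f(\theta)=e^{-|\theta|^2/2}$.

Suppose first that $p\ge2$. Fix $0<\delta<1$ and apply Lemma 4.3 with $\Omega=\mathbb R^p\setminus\{0\}$, choosing $\eta$ so that

$$f((1+\delta)\theta)<\tilde f(\theta)<f((1-\delta)\theta),\qquad\theta\ne0.$$

By Lemmas 4.4 and 4.5b, a Bayes set of $\tilde f$ belongs to $\mathfrak T$. It lies between $B_{r/(1+\delta)}$ and $B_{r/(1-\delta)}$ for some $r$. Rescale it by $1/r$, let $\delta\to0$, and apply Lemma 4.5a.

Now let $p=1$, so that $\mathfrak A=\mathfrak K$. Lemma 4.3 with $\Omega=\mathbb R$ gives a Bayes interval at which the two distributions (4.2) are linearly dependent away from the endpoints. By (4.1), a similarity carries their span to the corresponding span for the image interval. We may therefore take the interval to be $C=[-1,1]$.

The function $y=L(\cdot,C)$ is even. The two distributions are $-y'$, which is odd, and

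$$E=d-\gamma y-\theta y',$$

which is even. Since they are dependent on the symmetric set $V=\mathbb R\setminus\{-1,1\}$, one of them vanishes there. If $y'$ does, then $C\in\mathfrak T$, because $y$ is even.

Suppose instead that $E=0$ on $V$. On each side of $\pm1$, the function $y$ then solves a nonsingular linear differential equation, so it is smooth up to these points from either side. It follows that $E=c(\delta_{-1}+\delta_1)$ for a constant $c$. As $E$ annihilates a positive test density, $c=0$.

By (4.1), the dilation derivative now vanishes at every centered interval, and so concentric intervals have the same loss function. For any test density, all intervals concentric with a Bayes interval are then Bayes, and hence HPD. This fails for the asymmetric test density $\exp(-\theta^2+\sin\theta)$. □

**Lemma 4.7.** *After multiplication by a positive constant, $L$ agrees on all balls with $L_{\kappa,\gamma}$, for some $(\kappa,\gamma)$ satisfying (1.4).*

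**Proof.** By (4.1) and Lemma 4.6, a ball $B$ of volume $v$ has loss $v^{-\gamma}[\ell_0-\ell_1\mathbb I(\theta\in B)]+d\log v$, where $\ell_0$ and $\ell_1$ are fixed. A Bayes set for the standard normal density is a centered ball, and by (U1) it is strictly better than its translates. Hence $\ell_1>0$. Divide $L$ by $\ell_1$ and rename the constants. The function

$$v^{-\gamma}[\kappa-P(v)]+d\log v$$

must attain a minimum on $(0,\infty)$, where $P$ is strictly concave and increases from 0 to 1. This excludes the following cases.

- If $\gamma=0$, the function is unbounded below when $d\ne0$, and strictly decreasing when $d=0$. So $\gamma\ne0$ and $d=0$.
- If $\gamma<0$ and $\kappa<1$, or if $\gamma>0$ and $\kappa<0$, it is unbounded below.
- If $\kappa\ge1$, it is positive with infimum zero.
- If $\kappa=0$ and $\gamma\ge1$, it is strictly increasing.

Only (1.4) remains. □

This proves Theorem 4.1 for $p=1$, where every convex body is a ball.

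### 4.3. The Loss of a General Set

Let $p\ge2$, with $L$ normalized as in Lemma 4.7. A *deformation* is a smooth function $q_\tau(\theta)\ge0$ on $[0,1]\times\mathbb R^p$ with the following properties.

- Each $q_\tau$ vanishes at 0, has no other critical point, and tends to infinity with $|\theta|$.
- The function $q_0$ depends only on $|\theta|$. So does every $q_\tau$ outside a fixed annulus $\{r_1\le|\theta|\le r_2\}$, where $0<r_1<r_2<\infty$.
- If $\mathfrak A=\mathfrak K$, the matrix $\nabla^2q_\tau$ is everywhere positive definite.

The next lemma is proved in the Appendix.

**Lemma 4.8.** *The translates of the sets $\{q_1\le t\}$, where $t>0$ and $q$ is a deformation, are dense in $\mathfrak A$.*

**Proof of Theorem 4.1.** By Lemma 4.8, translation invariance and continuity, it suffices to identify $L$ on the sublevel sets of $q_1$, for a fixed deformation.

Let $\rho_\tau(\theta)$ be the radius of the ball with the same volume as $\{q_\tau\le q_\tau(\theta)\}$. For $t>0$, the volume of $\{q_\tau\le t\}$ is smooth in $(\tau,t)$ and has positive derivative in $t$. So $\rho_\tau(\theta)$ is jointly smooth for $\theta\ne0$. It equals $|\theta|$ when $\tau=0$, and also outside a fixed compact annulus. The sublevel sets of $q_\tau$ are the sets

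$$D_\tau(r)=\{\rho_\tau\le r\},\qquad\text{and}\qquad\operatorname{vol}D_\tau(r)=\operatorname{vol}B_r .$$

Call $\varphi$ a *profile* if $\varphi(|\theta|)$ is a positive member of $\mathcal S$ satisfying (2.1). For a profile $\varphi$, put $f_\tau=\varphi(\rho_\tau)$. These functions are equimeasurable, and they agree with $f_0$ outside the annulus. Each is a test density, since away from 0 it is a smooth function of $q_\tau$ with negative derivative. Write $m(f)=\min_CL(C\mid f)$.

*Step 1. The Bayes radii stay in a compact interval.* For a ball $B$ of volume $v$ and a test density $f$,

$$L(B\mid f)\ \ge\ v^{-\gamma}\Big[\kappa\int f-\min\Big\{v\max f,\ \int f\Big\}\Big].\tag{4.3}$$

By (1.4), the right side has a nonnegative lower limit as $v\to0$ and as $v\to\infty$. This holds uniformly for $f$ in a small neighborhood of a given test density.

For all small and all large $r$, we have $D_\tau(r)=B_r$ and $L(B_r\mid f_\tau)=L(B_r\mid f_0)$. This value is negative at some fixed large $r$, because $\kappa<1$. Hence $m(f_\tau)<0$, and there is a compact interval $I\subset(0,\infty)$, independent of $\tau$, such that every Bayes set of $f_\tau$ is $D_\tau(r)$ for some $r\in I$.

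*Step 2. Each $f_\tau$ has a Bayes set in $\mathfrak T$.* Fix $n\ge2$ and let $\Omega_n=\{1/n<|\theta|<n\}$. Lemmas 4.3 and 4.4 give test densities $\tilde f_j\to f_\tau$, equal to $f_\tau$ off $\Omega_n$, with Bayes sets $C_j=\{\tilde f_j\ge k_j\}$ such that $\nabla L(\cdot,C_j)=0$ on $\Omega_n\setminus\partial C_j$.

Suppose that a subsequence of $k_j$ tended to 0 or to $\max f_\tau$. The corresponding $C_j$ would eventually be balls, with volumes tending to $\infty$ or 0. By (4.3), this contradicts

$$\limsup_j L(C_j\mid\tilde f_j)\le m(f_\tau)<0.$$

So a subsequence of $C_j$ converges to a level set $C$ of $f_\tau$. By joint continuity, $C$ is Bayes for $f_\tau$. Each compact subset of $\Omega_n\setminus\partial C$ eventually misses $\partial C_j$, so $\nabla L(\cdot,C)=0$ on $\Omega_n\setminus\partial C$.

Now let $n\to\infty$. Step 1 allows us to take a convergent subsequence of the sets just obtained. The same limiting argument gives a Bayes set $C$ with $\nabla L(\cdot,C)=0$ off $\partial C\cup\{0\}$. By Lemma 4.5b, $C\in\mathfrak T$.

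*Step 3. The value $m(f_\tau)$ does not depend on $\tau$.* Among sets of its volume, $D_\sigma(r)$ carries the largest integral of $f_\sigma$. Therefore

$$\int_{D_\tau(r)}f_\sigma\ \le\ \int_{D_\sigma(r)}f_\sigma\ =\ \int_{D_\tau(r)}f_\tau .$$

As a function of $\sigma$, the left side is thus maximal at $\sigma=\tau$. Its second derivative is bounded in absolute value by $M=\sup_\sigma\int|\partial_\sigma^2f_\sigma|<\infty$. Consequently

$$0\le\int_{D_\tau(r)}(f_\tau-f_\sigma)\le\tfrac12M(\sigma-\tau)^2$$

for $0<\tau<1$, and by continuity also for $\tau=0$ and $\tau=1$.

The family $\{D_\tau(r):0\le\tau\le1,\ r\in I\}$ is compact. By Lemma 4.5a, $|\ell_1|$ has a finite bound $M_1$ on its intersection with $\mathfrak T$. Let $C\in\mathfrak T$ be Bayes for $f_\tau$. Since $\int f_\sigma=\int f_\tau$,

$$m(f_\sigma)\le L(C\mid f_\sigma)=m(f_\tau)+\ell_1(C)\int_C(f_\tau-f_\sigma)\le m(f_\tau)+\tfrac12MM_1(\sigma-\tau)^2 .$$

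Exchanging $\sigma$ and $\tau$ shows that $m(f_\tau)$ has derivative zero. The Bayes sets of $f_0$ are centered balls, so for every profile,

$$m(\varphi(\rho_1))=m_0(\varphi),\qquad\text{where}\quad m_0(\varphi)=\min_{r>0}L_{\kappa,\gamma}\big(B_r\mid\varphi(|\cdot|)\big).\tag{4.4}$$

*Step 4. Identification of the loss.* Fix $r_0>0$. By Theorem 3.2 and scaling, there is a normal profile $\varphi$ for which $r_0$ is the unique minimizer in (4.4).

Let $\psi$ be smooth with compact support in $(0,\infty)$. Then $\varphi+\varepsilon\psi$ is a profile for small $|\varepsilon|$. Its minimizing radii $r_\varepsilon$ stay in a compact subinterval of $(0,\infty)$ by (4.3), so they tend to $r_0$ by uniqueness. The difference $m_0(\varphi+\varepsilon\psi)-m_0(\varphi)$ lies between the values of $\varepsilon L_{\kappa,\gamma}(B_r\mid\psi(|\cdot|))$ at $r=r_\varepsilon$ and at $r=r_0$. Hence

$$\frac{d}{d\varepsilon}m_0(\varphi+\varepsilon\psi)\Big|_{\varepsilon=0}=L_{\kappa,\gamma}\big(B_{r_0}\mid\psi(|\cdot|)\big).$$

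By Step 2, $\varphi(\rho_1)$ has a Bayes set $C=D_1(r)$ in $\mathfrak T$. Applying (4.4) to $\varphi+\varepsilon\psi$ gives

$$L(C\mid\varphi(\rho_1))+\varepsilon L(C\mid\psi(\rho_1))\ \ge\ m_0(\varphi+\varepsilon\psi),$$

with equality at $\varepsilon=0$. The two sides thus have the same derivative at 0:

$$L(C\mid\psi(\rho_1))=L_{\kappa,\gamma}\big(B_{r_0}\mid\psi(|\cdot|)\big).$$

The functions $\rho_1(\theta)$ and $|\theta|$ are equimeasurable, and $\psi$ is arbitrary. It follows that, for almost every $t>0$,

$$\ell_0(C)-\ell_1(C)\,\mathbb I(t\le r)=\frac{\kappa-\mathbb I(t\le r_0)}{(\operatorname{vol}B_{r_0})^\gamma}.$$

Therefore $r=r_0$, and $L$ agrees with $L_{\kappa,\gamma}$ on $D_1(r_0)$. Since $r_0$ was arbitrary, the theorem follows. □

### 4.4. Consequences for Coverage

Definition 2.1 does not mention coverage. A coverage guarantee nevertheless follows from it.

**Corollary 4.9.** *In the setting of Theorem 4.1, let $L$ be a universal loss satisfying* (R).

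*a. The loss is unbounded, is not of the form (1.2), and satisfies* (U2) *for all invertible affine maps.*

*b. If every spherically symmetric unimodal density has a Bayes set, then $\kappa>0$. The probability of a Bayes set then exceeds $\kappa$ for every density when $\mathfrak A=\mathfrak B$, and for every test density when $\mathfrak A=\mathfrak K$.*

**Proof.** Part a is immediate from Theorem 4.1 and (2.2). For part b, suppose that $\kappa=0$. The spherically symmetric unimodal density with $P(v)=\min\{v^{\gamma/2},1\}$ has $G(v)\to\infty$ as $v\to0$, so it has no Bayes set. Thus $\kappa>0$, and Theorem 2.2 applies. □

## 5. Conclusion

The difficulties met with (1.1) and (1.2) come from adding a size penalty to a coverage penalty. A decision-maker who wants HPD regions, and whose preferences do not depend on coordinates or units, has only the two numbers in (1.3) left to choose.

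Both numbers have a utility interpretation. Reporting $C$ amounts to buying $\operatorname{vol}(C)^{-\gamma}$ tickets at price $\kappa$, each paying one unit if $\theta\in C$. So $\kappa$ is the probability at which a statement becomes worth making, and halving the volume multiplies the stakes by $2^\gamma$. Alternatively, the decision-maker can specify the range $(c_1,c_2]$ of credibility levels, and (3.1) then determines the loss.

Some limits of these results should be stated. For $p=1$, the power losses work for all Borel sets, but we have proved uniqueness only on intervals. Condition (U2) is imposed on the loss, and we have not shown that equivariance of the Bayes sets alone would suffice. The coverage bounds concern posterior probability, and we make no claim about admissibility. Finally, for $\kappa>0$ the frequentist risk is finite only if $E_\theta\operatorname{vol}(C_X)^{-\gamma}<\infty$. For Student's interval this requires $\gamma<n-1$, so a very narrow coverage range has a cost in small samples.

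## Appendix

**Proof of Lemma 4.3.** Let $h_1,h_2,\dots$ list the rational translates and dilates of a fixed mollifier whose supports lie in $\Omega$. If $V\subset\Omega$ is open, a distribution that annihilates every $h_j$ supported in $V$ vanishes on $V$.

At each point of $\Omega$ we need $\tilde f>0$ and $|\tilde f-f|<\eta$. We also need (2.1) if $\mathfrak A=\mathfrak K$, or $\nabla\tilde f\ne0$ if $\mathfrak A=\mathfrak B$. These are open conditions on $(\theta,\tilde f(\theta),\nabla\tilde f(\theta),\nabla^2\tilde f(\theta))$, and $f$ satisfies them. They therefore hold whenever $\tilde f-f$ and its first two derivatives are smaller than a suitable positive continuous function on $\Omega$.

Each $h_j$ has compact support in $\Omega$. After multiplying the $h_j$ by small enough constants, the series

$$f_u=f+\sum_ju_jh_j,\qquad u\in U=[-1,1]^{\mathbb N},$$

converges in $\mathcal S$ uniformly in $u$, meets these bounds, and stays in the prescribed neighborhood of $f$. All derivatives of $f_u-f$ vanish off $\Omega$. Thus every $f_u$ is a test density satisfying i). We show that ii) holds for almost every $u$ under the product of uniform distributions.

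Fix two generators $X,Y$ from (4.2) and two indices $i\ne j$. For $0<k<\max f_u$, write $C=C_{f_u}(k)$ and

$$M(C)=\begin{pmatrix}E_X(C\mid h_i)&E_X(C\mid h_j)\\ E_Y(C\mid h_i)&E_Y(C\mid h_j)\end{pmatrix}.$$

Let $Z$ be the set of pairs $(u,k)$ such that $f_u\ne k$ on the supports of $h_i$ and $h_j$, the matrix $M(C)$ is invertible, and

$$E_X(C\mid f_u)=E_Y(C\mid f_u)=0.\tag{A.1}$$

The set $C$ depends continuously on $(u,k)$. So $Z$ is relatively closed in an open subset of $U\times\mathbb R$. It is therefore $\sigma$-compact, and its projection $N$ on $U$ is measurable.

Fix all coordinates of $u$ except $u_i$ and $u_j$, and take a point $(u^0,k^0)$ in the corresponding section of $Z$. Near this point, $C$ does not depend on $(u_i,u_j)$. Indeed, $f_u$ is unchanged off the two supports, and $f_u-k$ keeps its sign on them. Writing $C_k=C_{f_{u^0}}(k)$, equations (A.1) become

$$\begin{pmatrix}u_i-u_i^0\\u_j-u_j^0\end{pmatrix}=-M(C_k)^{-1}\begin{pmatrix}E_X(C_k\mid f_{u^0})\\E_Y(C_k\mid f_{u^0})\end{pmatrix}.$$

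By (R) and (4.2), the right side is Lipschitz in $k$ near $k^0$. Countably many such neighborhoods cover the section of $Z$. The section of $N$ is thus contained in countably many Lipschitz curves, and has planar measure zero. By Fubini's theorem, $N$ is null.

Choose $u$ outside the countable union of these null sets over all $X,Y,i,j$. Let $C$ be a Bayes set of $f_u$. By (U1), $C=C_{f_u}(k)$ for some $k$, and (A.1) holds for all $X$ and $Y$. Suppose that $E_X$ and $E_Y$ were linearly independent on $\Omega\setminus\partial C$. The vectors $(E_X(C\mid h_j),E_Y(C\mid h_j))$, with $h_j$ supported in that set, would then span $\mathbb R^2$. Two of them would give an invertible $M(C)$, placing $u$ in one of the excluded sets. Hence $\tilde f=f_u$ satisfies ii). □

**Proof of Lemma 4.8.** *Convex sets.* Translate $C$ so that 0 is an interior point, and let $\|\cdot\|_C$ be its gauge. Choose $R$ with $C\subset B_R$ and $\|\theta\|_C\le R|\theta|$. The function

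$$w(\theta)=\max\{0,\ \|\theta\|_C-1,\ 2R|\theta|-2R^2\}$$

is convex and Lipschitz, vanishes exactly on $C$, and is radial for large $|\theta|$. Let $w_n$ be its convolution with a nonnegative radial mollifier of radius $n^{-2}$. For large $n$,

$$q_\tau(\theta)=|\theta|^2+\tau n\,w_n(\theta)$$

is a deformation. Since $|w_n-w|=O(n^{-2})$ uniformly, the set $\{q_1\le2R^2\}$ contains $C$ and is contained in $\{w\le3R^2/n\}$ for large $n$. It therefore converges to $C$.

*Borel sets, $p\ge2$.* By outer regularity and Vitali's covering theorem, it suffices to approximate a finite union $E$ of disjoint closed balls not containing 0. Moving the balls slightly, we may assume that their centers $z_i$ lie on distinct rays from 0.

Fix a small $\delta>0$. The segments joining $\delta z_i/(2|z_i|)$ to $z_i$ are disjoint and avoid 0. Take a smooth vector field, supported in thin neighborhoods of these segments, whose flow $\Phi_\tau$ carries each initial point to $z_i$ at time one. Then $T=\Phi_1(B_\delta)$ contains a neighborhood of every $z_i$. It is contained in the union of $B_\delta$ and the thin neighborhoods, so we can arrange that $\operatorname{vol}(T)\le2\operatorname{vol}(B_\delta)$.

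Next take the vector field equal to $n\chi_i(\theta)(\theta-z_i)$ on the $i$th ball and zero off $E$. Here $\chi_i$ is a smooth cutoff supported inside that ball, equal to one on the concentric ball whose radius is smaller by the factor $1-\delta$. Let $\Psi_\tau$ be its flow. For large $n$, the set $\Psi_1(T)$ contains all the smaller balls and is contained in $E\cup T$. Thus $\operatorname{vol}(\Psi_1(T)\,\Delta\,E)\to0$ as $\delta\to0$.

Both flows are the identity near 0 and near infinity. Hence

$$q_\tau(\theta)=\big|(\Psi_\tau\circ\Phi_\tau)^{-1}\theta\big|^2$$

is a deformation, and $\{q_1\le\delta^2\}=\Psi_1(T)$. □
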